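# Comparison theorems for sums of AOR preconditioners for M-matrix linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Huang precondition the AOR method with the sum of a corner matrix and a superdiagonal matrix. We ask how the convergence rates of such summands and of their sum constrain one another. For nonsingular M-matrices of order at least three and parameters $0\le r\le w\le1$, $w\ne0$, we prove that the fractions of sweeps saved by the two summands add up to at most one. We also give the sharp bound on how much slower the sum can be than a summand. For the Gauss–Seidel method we allow any number of nonnegative summands whose total does not exceed the Jacobi matrix. We then determine the closure, over nonsingular M-matrices of all orders, of the joint range of the rates of all subsums.

## 1. Introduction

Consider a linear system

$$Ax=b,\qquad A=I-B,\qquad B=L+U\ge0, \tag{1.1}$$

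of order $n$, with $L$ strictly lower triangular and $U$ strictly upper triangular. The AOR method has the iteration matrix

$$(I-rL)^{-1}[(1-w)I+(w-r)L+wU]. \tag{1.2}$$

We assume throughout that $0\le r\le w\le1$, $w\ne0$, and that $A$ is a nonsingular M-matrix, which is exactly the convergent case. The method can be accelerated by applying it to

$$(I+S)Ax=(I+S)b,\qquad 0\le S\le B. \tag{1.3}$$

Evans et al. [2] take the matrix $S=S_1$ that keeps only the $(n,1)$ entry of $B$. Gunawardena et al. [4] and Li et al. [8] take the superdiagonal $S=S_2$ of $B$. Wu and Huang [12] take $S_1+S_2$. They compare it with (1.2) in their theorems, and in their numerical example it also outperforms each summand.

For general $S$ it is known that (1.3) never slows the method; see Wang and Song [11]. Comparisons between different choices of $S$ appear, for example, in Hadjidimos et al. [5] and Salkuyeh et al. [9]. Such results order two spectral radii. The construction in [12] produces four: with no preconditioner, with either summand, and with the sum. We ask *which combinations of these rates can occur*.

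If the iteration matrix has spectral radius $\rho$, then $T=-1/\log\rho$ is the asymptotic number of sweeps needed to divide the error by $e$. Let $T_\emptyset,T_1,T_2,T_{12}$ be its four values. For the pair of Wu and Huang and $n\ge3$, we prove that

$$T_\emptyset\le T_1+T_2 .$$

Thus at most one of the two summands can more than double the rate. The sum can be slower than a summand exactly when $r<1$, and Theorem 4.3 gives the largest possible loss.

For the Gauss–Seidel method, Theorem 4.4 answers the question, up to closure, for any number of summands when the order is unrestricted. Theorem 4.6 does so for the pair of Wu and Huang in every fixed order $n\ge9$. We know of no earlier description of these ranges.

## 2. Preliminaries

Inequalities between matrices are entrywise, and $\rho(\cdot)$ is the spectral radius.

**DEFINITION 2.1** ([10]). The matrix $A$ in (1.1) is a *nonsingular M-matrix* if $\rho(B)<1$. A splitting $G=M-N$ is *regular* if $M^{-1}\ge0$ and $N\ge0$.

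**LEMMA 2.2** ([10]). *For a regular splitting $G=M-N$, we have $\rho(M^{-1}N)<1$ if and only if $G$ is nonsingular and $G^{-1}\ge0$.*

**DEFINITION 2.3.** Let $\mathcal F$ be a finite set of nonnegative functions on the subsets of $\{1,\dots,k\}$. We write $\mathcal M(\mathcal F)$ for the set of pointwise maxima of finitely many nonnegative combinations of members of $\mathcal F$.

The next lemma uses the duality argument familiar from fractionally subadditive functions [3].

**LEMMA 2.4.** *A function $T\ge0$ belongs to $\mathcal M(\mathcal F)$ if and only if it satisfies every inequality*

$$T_Y\le\sum_X a_XT_X,\qquad a_X\ge0, \tag{2.1}$$

*that all members of $\mathcal F$ satisfy. In particular, $\mathcal M(\mathcal F)$ is closed.*

PROOF. Inequality (2.1) is preserved by nonnegative combinations and by maxima. Conversely, fix $Y$. By linear programming duality,

$$\max\Big\{\sum_f y_ff_Y:\ y\ge0,\ \sum_f y_ff\le T\Big\}=\min\Big\{\sum_Xa_XT_X:\ a\ge0,\ f_Y\le\sum_Xa_Xf_X\ \ (f\in\mathcal F)\Big\}.$$

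The right side is at least $T_Y$. Hence some nonnegative combination lies below $T$ and equals it at $Y$. Take the maximum of these combinations over $Y$. ∎

**LEMMA 2.5** (a case of [7]). *Let $\gamma_m$ consist of the first $m$ steps of a stationary finite Markov chain with one closed class. Let $u\ge0$ be a function of finite walks that is subadditive under concatenation. Then $u(\gamma_m)/m$ converges almost surely to a constant.*

## 3. The AOR iterative method with a sum of preconditioners

Call $S_1,\dots,S_k\ge0$ *admissible* if $S_0:=B-S_1-\dots-S_k\ge0$. Their supports may overlap. For $X\subseteq\{1,\dots,k\}$, put $S_X=\sum_{j\in X}S_j$. Then

$$(I+S_X)A=I-C_X,\qquad C_X=(B-S_X)+S_XB\ge0 .$$

The positive vector $x=A^{-1}\mathbf 1$ satisfies $C_Xx<x$, so $\rho(C_X)<1$. Write $I-C_X=\tilde D-\tilde L-\tilde U$ as diagonal, strictly lower and strictly upper parts. The preconditioned AOR matrix is $M^{-1}N$, where

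$$M=\tilde D-r\tilde L,\qquad N=(1-w)\tilde D+(w-r)\tilde L+w\tilde U .$$

Let $\rho_X$ be its spectral radius. Since $M^{-1}N=(1-w)I+wM^{-1}[(1-r)\tilde L+\tilde U]$, we have $\rho_X\ge1-w$. Lemma 2.2 gives $\rho_X<1$. Define

$$T_X=-1/\log\rho_X,\qquad \sigma_X=1-T_X/T_\emptyset,$$

with $T_X=0$ if $\rho_X=0$. Thus $\sigma_X$ is the asymptotic fraction of sweeps saved. Whenever $\sigma_X$ appears, we assume $\rho_\emptyset>0$. We omit braces in subscripts.

For $1-w<\lambda\le1$, put

$$\beta(\lambda)=\frac{w}{\lambda-1+w}=\sum_{m\ge1}w(1-w)^{m-1}\lambda^{-m},\qquad \alpha(\lambda)=r+(1-r)\beta(\lambda).$$

Both functions are nonincreasing and at least $1$. Both are averages of powers of $\lambda$, so Jensen's inequality gives

$$\alpha(\lambda^\theta)\ge\alpha(\lambda)^\theta,\qquad\beta(\lambda^\theta)\ge\beta(\lambda)^\theta\qquad(\theta\ge1,\ \lambda^\theta>1-w). \tag{3.1}$$

For Gauss–Seidel ($r=w=1$) we have $\alpha=1$ and $\beta=1/\lambda$, and (3.1) holds with equality for all $\theta>0$.

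We express all $2^k$ rates through one family of walks. Walk expansions are a known tool for stationary iterations; see [1].

A *walk* $\gamma$ is a sequence of vertices $i_0,\dots,i_m$ together with a colour $c_t\in\{0,\dots,k\}$ for each arc $i_{t-1}\to i_t$. Its weight is $W(\gamma)=\prod_t(S_{c_t})_{i_{t-1}i_t}$, and we consider only walks of positive weight.

Reading from the left, call position $t$ *active for $X$* if $1\le t<m$, $c_t\in X$, and $t-1$ is not active. Deleting $i_t$ at every active position gives the *reduced sequence*. Let $u_X(\gamma)$ and $d_X(\gamma)$ count its strict rises and strict falls, and put

$$H_X(\gamma;\lambda)=d_X\log\alpha(\lambda)+u_X\log\beta(\lambda),\qquad Z_X(\lambda)=\sum_\gamma W(\gamma)e^{H_X(\gamma;\lambda)} .$$

**LEMMA 3.1.** *For $1-w<\lambda\le1$, we have $\rho_X<\lambda$ if and only if $Z_X(\lambda)<\infty$.*

PROOF. Let $C[\lambda]$ denote the matrix $C$ with its strictly lower part multiplied by $\alpha$ and its strictly upper part by $\beta$. Then

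$$\lambda M-N=(\lambda-1+w)(I-C_X[\lambda]).$$

By Lemma 2.2, $\rho_X<\lambda$ if and only if $\rho(C_X[\lambda])<1$.

Each walk splits uniquely into single arcs with colour outside $X$, pairs of arcs whose first colour is in $X$, and possibly one final arc with colour in $X$. Therefore

$$Z_X(\lambda)=\sum_{q\ge0}\mathbf 1^TC_X[\lambda]^q\,(I+S_X[\lambda])\,\mathbf 1,$$

which is finite exactly when $\rho(C_X[\lambda])<1$. ∎

Let $h(i,j)$ equal $\log\alpha$, $0$ or $\log\beta$ according as $j<i$, $j=i$ or $j>i$. The gain from deleting $i_t$ is

$$g_t=h(i_{t-1},i_t)+h(i_t,i_{t+1})-h(i_{t-1},i_{t+1}).$$

It is nonnegative, because the last term is zero or equals one of the first two. Write $g(G)=\sum_{t\in G}g_t$, and let $G_X$ be the set of active positions. Call $G\subseteq\{1,\dots,m-1\}$ *separated* if it has no two consecutive members. Deleting the vertices at such positions leaves a sequence of nonnegative total cost, so

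$$H_X=H_\emptyset-g(G_X),\qquad g(G)\le H_\emptyset\quad\text{for separated }G. \tag{3.2}$$

This recovers the known inequality $\rho_X\le\rho_\emptyset$, that is, $0\le\sigma_X\le1$.

The following transfer principle is in the spirit of Kingman's convexity theorem [6].

**LEMMA 3.2.** *Let $a_X\ge0$ be not all zero. Suppose that for each $\lambda$ there is a constant $c$ such that $H_Y\le\sum_Xa_XH_X+c$ on all walks. Then (2.1) holds, provided that either $r=w=1$, or $T_X<T_Y$ whenever $a_X>0$.*

PROOF. Consider only the sets $X$ with $a_X>0$, and suppose that (2.1) fails. Choose $\tau_X>T_X$ and $\tau<T_Y$ with $\sum a_X\tau_X\le\tau$. In the second case we can also arrange that $\tau_X\le\tau$.

Put $\lambda=e^{-1/\tau}$ and $\lambda_X=e^{-1/\tau_X}$. By (3.1),

$$H_Y(\gamma;\lambda)\le\sum_X\frac{a_X\tau_X}{\tau}H_X(\gamma;\lambda_X)+c\le\max_XH_X(\gamma;\lambda_X)+c .$$

Hence $Z_Y(\lambda)\le e^c\sum_XZ_X(\lambda_X)<\infty$. Lemma 3.1 gives $T_Y<\tau$, a contradiction. ∎

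## 4. Main results

An admissible pair is called *cyclic* if $n\ge3$, $S_1$ is supported on the position $(n,1)$, and $S_2$ is supported on the superdiagonal. It is the *Wu–Huang pair* if both matrices agree with $B$ in those positions. We begin with a counting lemma.

**LEMMA 4.1.** *For a cyclic pair, every walk has the following properties.*

1. *$u_X=u_\emptyset-\nu_X$, where $\nu_X$ is the largest size of a separated set of positions with colours in $X$.*
2. *The number of arcs of colour $1$ is at most $\min(u_2,d_2)+1$.*
3. *For $j=1,2$, we have $u_{12}\le u_j$ and $d_{12}\le d_j+\min(u_j,d_j)+1$.*

PROOF. (1) Deleting the middle vertex of $(i,i+1,l)$ or of $(n,1,l)$ removes exactly one rise. It removes one fall if the first and last vertices coincide, and no fall otherwise. In the former case we call the position a *return*.

In each maximal run of positions with colours in $X$, the active ones are the first, the third, and so on. Thus $|G_X|=\nu_X$.

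(2) In the reduced sequence for $X=\{2\}$, the endpoint $1$ of an arc of colour $1$ survives. It is preceded by $n$ or $n-1$, so it ends a fall. Between two falls into vertex $1$ there is a rise.

(3) The first inequality follows from (1). For the second, we must bound the number of returns that are active for $\{j\}$ but not for $\{1,2\}$.

Let $j=2$. Since $n\ge3$, the arc following a return has colour $0$. Hence each maximal run of nonzero colours contains at most one return. On a run without colour $1$, the two notions of activity coincide. The bound now follows from (2).

Let $j=1$. A position active for $\{1\}$ but not for $\{1,2\}$ is preceded by an arc $n-1\to n$. Reduction for $\{1\}$ deletes only occurrences of vertex $1$, so each such arc remains a rise. Between two rises into vertex $n$ there is a fall. There are therefore at most $\min(u_1,d_1)+1$ such arcs. ∎

**THEOREM 4.2.** *Let $A$ be a nonsingular M-matrix, let $0\le r\le w\le1$, $w\ne0$, and let $S_1,\dots,S_k$ be admissible. Then*

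1. *$T_{12}\le T_1+T_2$, if $k\ge2$;*
2. *$\sigma_1+\dots+\sigma_k\le2$;*
3. *$\sigma_1+\dots+\sigma_k\le1$, if the $S_j$ are all upper triangular, or all lower triangular, or form a cyclic pair.*

*The constants in (2) and (3) are best possible for every such $(r,w)$.*

PROOF. (1) We may assume that $T_1,T_2<T_{12}$. The sets $G_1$ and $G_2$ are disjoint. A member of their union that is not in $G_{12}$ immediately follows a member of $G_{12}$, so these members form a separated set. By (3.2),

$$g(G_1)+g(G_2)\le g(G_{12})+H_\emptyset .$$

This says that $H_{12}\le H_1+H_2$, and Lemma 3.2 applies.

(2), (3) Let $\kappa\in\{1,2\}$ be the claimed bound. Discard the summands with $\sigma_j=0$. If at most $\kappa$ remain, there is nothing to prove. Otherwise it suffices to show that

$$\sum_jg(G_j)\le\kappa H_\emptyset+c. \tag{4.1}$$

Indeed, (4.1) means that $(k-\kappa)H_\emptyset\le\sum_jH_j+c$. Lemma 3.2 then gives $(k-\kappa)T_\emptyset\le\sum_jT_j$, which is the assertion.

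The sets $G_j$ are disjoint, and $g_t$ is at most the cost of arcs $t$ and $t+1$. This proves (4.1) with $\kappa=2$.

Suppose that all $S_j$ are upper triangular. Then arc $t$ rises whenever $t\in\bigcup_jG_j$. If arc $t+1$ also rises, $g_t$ equals the cost of arc $t$, and we charge it to that arc. Otherwise we charge $g_t$ to arcs $t$ and $t+1$. No arc is charged twice, so (4.1) holds with $\kappa=1$. The lower triangular case follows by exchanging rises and falls.

For a cyclic pair, $g_t\le\log(\alpha\beta)$ on $G_1$. Lemma 4.1(2) gives $g(G_1)\le H_2+\log(\alpha\beta)$, which is (4.1) with $\kappa=1$.

For sharpness, let $b_{1n}=b_{n1}=p$ be the only nonzero entries of $B$. Eliminating either entry makes the system triangular and gives spectral radius $1-w$. As $p\to1$ we have $\rho_\emptyset\to1$, so each of the two savings tends to $1$. ∎

To compare a cyclic sum with its summands, define

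$$\phi_2(\lambda)=\frac1{\alpha\beta}=\frac{(\lambda-1+w)^2}{w(w-r+r\lambda)},\qquad\phi_3(\lambda)=\frac1{\alpha^2\beta}=\frac{(\lambda-1+w)^3}{w(w-r+r\lambda)^2}.$$

These functions occur in the classical eigenvalue relations for 2-cyclic and 3-cyclic matrices; see [10] for SOR. Each extends to an increasing homeomorphism from $[1-w,1]$ onto $[0,1]$.

**THEOREM 4.3.** *Under the hypotheses of Theorem 4.2, every cyclic pair satisfies*

$$\phi_3(\rho_{12})\le\phi_2(\rho_j),\qquad j=1,2. \tag{4.2}$$

*For each $n\ge3$, each $j$ and each $\lambda\in(1-w,1)$, the supremum of $\phi_3(\rho_{12})$ over Wu–Huang pairs with $\rho_j=\lambda$ equals $\phi_2(\lambda)$. In particular, $\rho_{12}>\rho_j$ is possible if and only if $r<1$.*

PROOF. Let $\rho_j<\lambda<1$, and define $\mu$ by $\phi_3(\mu)=\phi_2(\lambda)$. Since $\phi_3\le\phi_2$, we have $\mu\ge\lambda$. With $q=\min(u_j,d_j)$, Lemma 4.1(3) gives

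$$e^{H_{12}(\gamma;\mu)}\le\alpha(\mu)\,\alpha(\mu)^{d_j-q}\beta(\mu)^{u_j-q}\phi_3(\mu)^{-q}\le\alpha(\mu)\,e^{H_j(\gamma;\lambda)} .$$

By Lemma 3.1, $\rho_{12}<\mu$. Letting $\lambda$ decrease to $\rho_j$ proves (4.2).

For sharpness, fix $\lambda$, put $c=\phi_2(\lambda)$, and take $0<p<1$. Let the nonzero entries of $B$ be

$$\begin{aligned}
&b_{21}=b_{n1}=1,&&b_{12}=p,&&b_{1n}=(1-p)c&&\text{if }j=2,\\
&b_{1n}=b_{n-1,n}=1,&&b_{n1}=p,&&b_{n,n-1}=(1-p)c&&\text{if }j=1.
\end{aligned}$$

Then $\rho(B)^2=p+(1-p)c<1$. Scale each preconditioned system to unit diagonal, which leaves its AOR matrix unchanged.

With $S_j$, the graph of the Jacobi matrix has a single cycle, of weight $c$, with one rise and one fall. With $S_1+S_2$, its only cycle is $1\to n\to2\to1$ or $1\to n\to n-1\to1$, respectively. This cycle has one rise and two falls. Computing its weight and using Lemma 3.1, we obtain

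$$\phi_2(\rho_j)=c,\qquad\phi_3(\rho_{12})=\frac{cp}{1-(1-p)c}\longrightarrow c\quad(p\to1).$$

Finally, $\phi_3<\phi_2$ on $(1-w,1)$ if $r<1$, while $\phi_3=\phi_2$ if $r=1$. ∎

**REMARK 1.** For the Jacobi method, (4.2) reads $\rho_{12}\le\rho_j^{2/3}$. Adding the corner entry to the superdiagonal can thus increase the number of sweeps by any fraction below one half, and never by more than one half. For Gauss–Seidel, (4.2) reduces to a monotonicity statement of the familiar kind (compare [5]).

We now determine all relations between the Gauss–Seidel rates. For a colour $c\in\{0,\dots,k\}$, let $o_c(X)$ be $1$ if $c\notin X$ and $0$ otherwise. Thus $o_0=1$.

For a nonempty word $v$ in the colours, let $e_v(X)$ be $1$ if the longest suffix of $v$ with all letters in $X$ has even length, and $0$ otherwise. Put

$$\mathcal A_k=\{o_0,\dots,o_k\},\qquad\mathcal F_k=\{e_v\,o_c:\ v\text{ a word},\ 0\le c\le k\}.$$

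Both sets are finite, since their members take only the values $0$ and $1$.

**THEOREM 4.4.** *Let $r=w=1$ and fix $k$. Consider the functions $X\mapsto T_X$ arising from nonsingular M-matrices of all orders.*

1. *Over all admissible families, the closure of this set of functions is $\mathcal M(\mathcal F_k)$.*
2. *Over all upper triangular admissible families, the closure is $\mathcal M(\mathcal A_k)$. Families supported on the superdiagonal already give this closure.*

PROOF. *Inclusion in the stated sets.* By Lemmas 2.4 and 3.2, it suffices to show that $X\mapsto u_X(\gamma)$ belongs to the stated set for every walk. Call a position *useful* if deleting its vertex alone lowers the number of rises. It then lowers that number by one. Hence $u_\emptyset-u_X$ counts the useful active positions.

For (1), let $\chi_t(X)$ indicate that $t$ is active. For $1\le t<m$,

$$1-\chi_t=e_{c_1\cdots c_t},\qquad 1-\chi_{t-1}-\chi_t=(1-\chi_{t-1})\,o_{c_t}.$$

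Assign a useful position $t$ to arc $t$ if that arc rises. Otherwise assign it to arc $t+1$, which must rise. Each rising arc $t$ then contributes to $u_X$ one of

$$1,\qquad1-\chi_t,\qquad1-\chi_{t-1},\qquad1-\chi_{t-1}-\chi_t,$$

and the choice does not depend on $X$. All four functions belong to $\mathcal F_k$.

For (2), every arc of nonzero colour rises. In a maximal run of positions with colours in $X$, all positions except possibly the last are therefore useful. It follows that $u_X=u_\emptyset-\nu_X$, where $\nu_X$ is the largest size of a separated set of useful positions with colours in $X$.

Fix $Y$. For $1\le j\le k$, let $y_j$ be the number of arcs of colour $j$ if $j\notin Y$, and $0$ if $j\in Y$. Put $y_0=u_Y-\sum_{j\ge1}y_j$. This is nonnegative, because $\nu_Y$ is at most the number of arcs with colours in $Y$. Since $\nu_X\le\nu_Y+\sum_{j\in X}y_j$, we have

$$u_X\ge\sum_{j=0}^ky_j\,o_j(X),$$

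with equality at $X=Y$. Taking the maximum over $Y$ shows that $u\in\mathcal M(\mathcal A_k)$.

*Approximation.* Given $f=e_vo_c$ with $v=v_1\cdots v_p$, consider the path

$$p+2\to p+1\to\dots\to3\to1\to2\to0$$

with successive colours $v_1,\dots,v_p,c,0$. Its reduced sequence has one rise if both $1$ and $2$ survive, and none otherwise. The number of rises is therefore $f(X)$.

Given coefficients $y_f\ge0$ and an integer $K$, take $\lfloor Ky_f\rfloor$ copies of this path for each $f$. Translate them so that the bottom vertex of each is the top vertex of the next. Close the resulting path by an arc of colour $0$ from the lowest vertex to the highest, and number the vertices from $1$.

Give the arcs positive weights with product $e^{-K}$. Let $B$ be the matrix of this cycle, and let $S_j$ consist of its arcs of colour $j$. Each piece ends with colour $0$, so one circuit has $1+\sum_f\lfloor Ky_f\rfloor f(X)$ rises after reduction. Lemma 3.1 gives

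$$T_X=\frac{1+\sum_f\lfloor Ky_f\rfloor f(X)}{K}\longrightarrow\sum_fy_ff(X)\qquad(K\to\infty).$$

Direct sums of such matrices produce pointwise maxima. For $f\in\mathcal A_k$ we can take the word $v=0$, and then all arcs of nonzero colour lie on the superdiagonal. ∎

**REMARK 2.** An inequality (2.1) between Gauss–Seidel rates thus holds for all admissible families exactly when it holds for the finitely many members of $\mathcal F_k$. For upper triangular families it holds exactly when

$$\sum_Xa_X\ge1\qquad\text{and}\qquad\sum_{X\not\ni j}a_X\ge1\quad\text{for every }j\notin Y.$$

One example is $T_{X\cap X'}\le T_X+T_{X'}$.

The preceding construction uses many entries of each colour, whereas the corner matrix has only one. For the Wu–Huang pair we use nearly singular matrices instead.

**LEMMA 4.5.** *Let $r=w=1$. Let $B$ be a stochastic matrix with zero diagonal and one closed class, and let $S_1,S_2$ be a cyclic pair for $B$. For the matrices $I-e^{-\varepsilon}B$ and the summands $e^{-\varepsilon}S_j$, we have $\varepsilon T_X\to\delta_X$ as $\varepsilon\downarrow0$. Here $\delta_X$ is the almost sure limit of $u_X(\gamma_m)/m$ for the random coloured walk, and $\delta_\emptyset>0$.*

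PROOF. Lemma 4.1(1) gives

$$0\le u_X(\gamma)+u_X(\gamma')-u_X(\gamma\gamma')\le1 .$$

By Lemma 2.5 the limit $\delta_X$ exists, and by this two-sided bound it is the same from every initial vertex $i$. Hence $\mathbb E_iu_X(\gamma_m)/m\to\delta_X$. Any $n$ consecutive arcs include a rise, so $\delta_\emptyset>0$.

For $\tau>0$,

$$Z_X(e^{-\varepsilon/\tau})=\sum_i\sum_{m\ge0}\mathbb E_i\exp\{\varepsilon(u_X(\gamma_m)/\tau-m)\}.$$

If $\tau<\delta_X$, the series diverges by Jensen's inequality.

If $\tau>\delta_X$, fix $m$ with $\mathbb E_iu_X(\gamma_m)<\tau m$ for all $i$. For small $\varepsilon$, all the displayed expectations with this $m$ are less than $1$. Subadditivity and the Markov property then give geometric convergence of the series. Lemma 3.1 completes the proof. ∎

**THEOREM 4.6.** *Let $r=w=1$. For nonsingular M-matrices, the closure of the set of triples $(\sigma_1,\sigma_2,\sigma_{12})$ is the part of $[0,1]^3$ given by*

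1. *$\sigma_{12}\ge\sigma_1+\sigma_2-1$, for admissible pairs of all orders;*
2. *$\sigma_1+\sigma_2\le1$ and $\sigma_{12}\ge\max(\sigma_1,\sigma_2)$, for Wu–Huang pairs of any fixed order $n\ge9$.*

*Moreover, for Wu–Huang pairs of any fixed order $n\ge9$, the closure of the set of limiting triples obtained from Lemma 4.5 is the tetrahedron*

$$\max(\sigma_1,\sigma_2)\le\sigma_{12}\le\sigma_1+\sigma_2\le1. \tag{4.3}$$

PROOF. The inequalities in (1) and (2) follow from Theorems 4.2 and 4.3. The additional inequality in (4.3) follows from Lemma 4.5 and $\nu_{12}\le\nu_1+\nu_2$.

It remains to approximate every point of the three sets. Put $t_X=1-\sigma_X$, and list values in the order $\emptyset,1,2,12$.

For (1), write $t_{12}=x+y$ with $0\le x\le t_1$ and $0\le y\le t_2$. The functions $e_1o_2$, $o_2$, $o_1$, $e_{12}$ and $e_{21}$ belong to $\mathcal F_2$. They give the combinations

$$(1,0,0,0),\quad t_1(1,1,0,0),\quad t_2(1,0,1,0),\quad x(1,1,0,1)+y(1,0,1,1),$$

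whose maximum is $(1,t_1,t_2,t_{12})$. Now apply Theorem 4.4.

For (4.3), take $y_1,\dots,y_4\ge0$, not all zero, and $0<\eta<1$. Define a chain as follows.

- From $1$, it moves to $n,2,3,5$ with probabilities proportional to $y_1,y_2,\eta y_3,\eta y_4$.
- The moves $n\to1$, $2\to n$, $3\to4$ and $5\to7$ have probability $1$.
- The moves $4\to3$ and $7\to5$ have probability $1-\eta$, and the moves $4\to n$ and $7\to n$ have probability $\eta$.
- Every remaining vertex moves to $1$.

Each excursion from $n$ ends with an arc of colour $0$, so the counts $u_X$ add over excursions. They are as follows, where $q$ has mean $1/\eta$.

| Excursion | $(u_\emptyset,u_1,u_2,u_{12})$ |
|---|---|
| $n,1,n$ | $(1,0,1,0)$ |
| $n,1,2,n$ | $(2,1,1,1)$ |
| $n,1,(3,4)^q,n$ | $q(1,1,0,0)+O(1)$ |
| $n,1,(5,7)^q,n$ | $q(1,1,1,1)+O(1)$ |

By the law of large numbers, $(\delta_X)$ is proportional to the mean count per excursion. As $\eta\to0$, its direction tends to the combination of the four listed vectors with coefficients $y_1,\dots,y_4$. These vectors correspond to the savings $(1,0,1)$, $(\frac12,\frac12,\frac12)$, $(0,1,1)$ and $(0,0,0)$, which are the vertices of (4.3).

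For (2), take $y_1=t_2$, $y_3=1-t_2$ and $y_2=y_4=0$, and keep only the block on $\{1,3,4,n\}$. The restricted summands form a cyclic pair for this block. For small $\eta$, and then small $\varepsilon$, its vector $T$ is $\tau$ times a vector arbitrarily close to $(1,1-t_2,t_2,0)$, where $\tau$ is its value of $T_\emptyset$.

Add uncoupled 2-cycles on $\{5,6\}$ and $\{2,7\}$, of weights $e^{-1/(\tau t_1)}$ and $e^{-1/(\tau t_{12})}$, reading $e^{-1/0}$ as $0$. Let all other entries of $B$ vanish. The two new blocks have the vectors $\tau t_1(1,1,0,0)$ and $\tau t_{12}(1,1,1,1)$. Since $1-t_2\le t_1$ and $t_{12}\le\min(t_1,t_2)$, the maximum over the three blocks, divided by $\tau$, is arbitrarily close to $(1,t_1,t_2,t_{12})$. ∎

**REMARK 3.** By continuity, the closure in (2) is unchanged if all off-diagonal entries of $A$ must be negative. So even for irreducible matrices, each summand can save almost nothing while the sum saves almost every sweep. By (4.3), no such reinforcement survives in the limit of Lemma 4.5, where the saving of the sum is at most the sum of the savings.

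## 5. Numerical example

The matrix

$$A=\begin{bmatrix}1&-0.9&-0.05\\-1&1&0\\-1&0&1\end{bmatrix}$$

satisfies the matrix hypotheses of [12, Theorem 4.2]. For its Wu–Huang pair, the four spectral radii are determined by

$$\phi_2(\rho_\emptyset)=\frac{19}{20},\qquad\frac{9}{10\,\phi_2(\rho_1)}+\frac{9}{190\,\phi_3(\rho_1)}=1,\qquad\phi_2(\rho_2)=\frac12,\qquad\phi_3(\rho_{12})=\frac9{19}.$$

TABLE 1. Spectral radii and the bounds of Theorems 4.2 and 4.3.

| $w$ | $r$ | $\rho_\emptyset$ | $\rho_1$ | $\rho_2$ | $\rho_{12}$ | bound (4.2) on $\rho_{12}$ | $\sigma_1+\sigma_2$ |
|---|---|---|---|---|---|---|---|
| 1 | 0 | 0.9747 | 0.9740 | 0.7071 | 0.7795 | 0.7937 | 0.953 |
| 0.7 | 0.65 | 0.9740 | 0.9730 | 0.7279 | 0.7620 | 0.7754 | 0.955 |
| 1 | 1 | 0.9500 | 0.9474 | 0.5000 | 0.4737 | 0.5000 | 0.977 |

**REMARK 4.** In the first two rows the sum is slower than the superdiagonal alone. The second row uses a parameter pair from [12, Table 1], so the ordering observed there depends on the test matrix.

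## 6. Conclusion

For nonsingular M-matrices and $0\le r\le w\le1$, $w\ne0$, the savings of admissible summands add up to at most two. For the corner and superdiagonal summands with $n\ge3$ they add up to at most one, and (4.2) gives the exact worst-case loss from combining them. For Gauss–Seidel we have determined the closure of the joint range of the rates of all subsums, with the order unrestricted. For the other AOR parameters we have sharp inequalities, but the complete joint range remains open.
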